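# Luck Corrected Decision Transformer: Minimax Sample Exponents for Imbalanced Offline Data under Brownian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision Transformer (DT) and top-K cloning learn from an imbalanced dataset by imitating the few trajectories that reach a target return. In a stochastic environment those trajectories were partly lucky, and existing guarantees that imitating them reaches the target require nearly deterministic dynamics. In this paper, we determine what imbalance costs when the noise is substantial.

We study continuous-time control with Brownian noise under three assumptions. The behavior policy succeeds with probability at least $\rho$ from every initial state. Its actions account for at least a share $\kappa\in(0,1)$ of the instantaneous variance of the chance of success. A finite class $\Pi$ contains the behavior policy and its success-conditioned version. For fixed $\kappa$ and $\rho,\varepsilon\le 1/10$, we prove that the minimax number of trajectories needed to succeed with probability $1-\varepsilon$ is

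$$\log|\Pi|\cdot\left[\frac{1}{\rho\varepsilon}\exp\Big(2\sqrt{(1-\kappa)\log\tfrac1\rho\log\tfrac1\varepsilon}\Big)\right]^{(1+o(1))/\kappa}\qquad(\rho\varepsilon\to0).$$

The upper bound is attained by two least-squares fits and a linear extrapolation. It needs no critic or density-ratio model, and it does not depend on the horizon or dimension. The lower bound holds even for learners that know the dynamics. Without extrapolation, DT can fail with unlimited data when $\kappa<1/2$, and it has a strictly worse worst-case exponent otherwise. The upper bound extends to discrete time with an additive error, which vanishes for uniformly mixing MDPs with a positive skill share as the horizon grows.

## 1 Introduction

Offline reinforcement learning (RL) often has to work with datasets in which good outcomes are rare [12]. A popular response is to treat control as supervised learning. DT [6] predicts actions given a desired return, and top-K cloning fits a policy to the best trajectories. Both learn to act as the behavior policy did on the occasions when it succeeded.

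The difficulty is that selecting successful trajectories also selects favorable noise. The learned policy does not receive that noise at deployment. It therefore falls behind its target and reaches histories that the successful trajectories seldom visited [3, 21, 24]. Brandfonbrener et al. [3] bound the resulting loss by assuming nearly deterministic dynamics and a bounded ratio between deployment and training distributions. Russo [22] proves that success conditioning never makes the behavior policy worse, but his guarantee for a fitted policy also involves such a ratio.

Chen et al. [4] address imbalance with the Distribution Corrected Decision Transformer. They anchor the learner to both the high-return subset and the whole dataset through two KL terms, and use the resulting weights to train a critic and a policy. Their performance analysis takes the optimal density ratio as given. This leaves open how much imbalanced data is needed to turn a rare success into a reliable one, and which correction achieves that amount.

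In this paper, we answer both questions for Brownian noise in terms of one parameter, the *skill share* $\kappa$. This is the fraction of the fluctuation in the chance of success that is caused by actions. An optimal correction comes from a policy-level version of the two-anchor regularizer, with a *negative* weight on the whole dataset. The resulting formula is that of classifier-free guidance [11]. We call the tuned procedure the Luck Corrected Decision Transformer (LCDT). Assuming return coverage, a positive skill share and policy realizability, we make three contributions.

- **A coverage inequality.** The corrected policy succeeds with probability one, and events that are rare among successful training trajectories remain polynomially rare at deployment (Theorem 3.1). This replaces the assumed distribution ratio in earlier analyses with a proved bound.
- **A finite-sample guarantee.** Two supervised fits suffice for every $\kappa\in(0,1)$, with no dependence on the horizon or dimension (Theorem 3.3). A version with an additive error holds in discrete time (Theorem 3.5).
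- **A matching lower bound.** No learner improves the exponent of LCDT, jointly in the imbalance $\rho$ and the failure probability $\varepsilon$ (Theorem 4.1). In the worst case over this class, critics, density ratios and models cannot improve that exponent.

In particular, at a fixed small failure probability, imbalance costs $\rho^{-1/\kappa+o(1)}$ trajectories. The correction matters even with unlimited data. If the success rate is 3% and the skill share is exactly $1/4$, the exact DT policy succeeds about 17% of the time, while the exact corrected policy succeeds almost surely.

## 2 Preliminary

### 2.1 Decision Transformer

Fix a success event $E$ in advance. For top-K cloning, $E$ says that the return exceeds a threshold. For a DT with discretized return tokens, it says that the return falls in the requested bin. The dataset $\mathcal D^U$ consists of $n$ independent trajectories of a behavior policy $\pi^U$, and $\mathcal D^E$ is the subset in $E$. With full history $x$ as context and unlimited data, these methods learn

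$$\pi^E(a\mid x)=\pi^U(a\mid x)\,\frac{P(E\mid x,a)}{P(E\mid x)}. \tag{1}$$

The regularizer of [4] acts on occupancy measures and accompanies a reward term. Its analogue for a single decision, without the reward term, is

$$\alpha_1D_{\rm KL}(\pi\|\pi^E)+\alpha_2D_{\rm KL}(\pi\|\pi^U).$$

When $\alpha_1+\alpha_2>0$, the minimizer is proportional to $(\pi^E)^\omega(\pi^U)^{1-\omega}$, where $\omega=\alpha_1/(\alpha_1+\alpha_2)$. For Gaussian policies with a common covariance, this combines the two means with coefficients $\omega$ and $1-\omega$. Nonnegative KL weights give $\omega\le1$. We will take $\omega>1/\kappa$.

### 2.2 Offline Reinforcement Learning

A trajectory consists of an initial state $s_0$ and two continuous paths on $[0,T]$: the cumulative action $A_t\in\mathbb R^d$ and the environment noise $N_t\in\mathbb R^{d'}$. Let $(\mathcal F_t)$ be their augmented filtration. States and rewards may be arbitrary adapted functionals, and $E\in\mathcal F_T$.

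A policy is a progressively measurable mean action $\pi_t$. It is executed with Gaussian exploration,

$$dA_t=\pi_t\,dt+dB^\pi_t,$$

where $B^\pi$ and $N$ are independent standard Brownian motions. Write $P$ and $\mathbb E$ for probability and expectation under $\pi^U$, and put $B=B^{\pi^U}$. We take $P$ to be equivalent to the law of the zero policy, as holds for bounded $\pi^U$. The likelihood ratio and success probability of $\pi$ are

$$Z^\pi_t=\exp\Big(\int_0^t(\pi-\pi^U)\cdot dB-\frac12\int_0^t|\pi-\pi^U|^2ds\Big),\qquad J(\pi)=\mathbb E[Z_T^\pi1_E].$$

We set $Z^\pi_t=0$ when the second integral is infinite. Thus a rollout that needs infinite control energy counts as a failure.

The chance of success $h_t=P(E\mid\mathcal F_t)$ is a continuous martingale. While it is positive, martingale representation gives

$$dh_t=h_t\,(\xi_t\cdot dB_t+\eta_t\cdot dN_t). \tag{2}$$

Set $\xi=\eta=0$ after $h$ reaches zero. We call the first term *skill* and the second *luck*. By Girsanov's theorem, $A$ has drift $\pi^E=\pi^U+\xi$ under $P(\cdot\mid E)$. This is the continuous-time form of (1). Conditioning also gives $N$ the drift $\eta$, which no policy can reproduce.

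Throughout, $\rho,\kappa\in(0,1)$.

**Assumption 2.1 (Return coverage).** $h_0\ge\rho$ almost surely.

**Assumption 2.2 (Skill share).** $|\xi_t|^2\ge\kappa(|\xi_t|^2+|\eta_t|^2)$ for almost every $t$, almost surely.

**Assumption 2.3 (Realizability).** The learner has a finite class $\Pi$ containing $\pi^U$ and $\pi^E$.

An instance is *$(\kappa,\rho)$-tight* if Assumptions 2.1 and 2.2 hold with equality.

For example, consider a nonlinear control-affine system with state-feedback behavior, whose actuators add noise with $c$ times the exploration variance. Under standard regularity conditions, every goal defined by the state path has skill share $1/(1+c)$ (Proposition C.1). The constant $c$ need not be small.

## 3 Methodology

We proceed in three stages. **(1) Oracle correction** (Section 3.1) analyzes the corrected policy when $\pi^U$ and $\pi^E$ are known. **(2) Learned correction** (Section 3.2) replaces them by least-squares fits. **(3) Discrete time** (Section 3.3) transfers the guarantee to ordinary decision processes. All proofs are in Appendix D.

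### 3.1 Luck Corrected Learning

For a gain $\omega$, define

$$\pi_\omega=\pi^U+\omega(\pi^E-\pi^U).$$

For $\omega>1/\kappa$, put

$$\theta=\frac{\omega\kappa-1}{\omega-1}\in(0,\kappa).$$

**Theorem 3.1 (Coverage inequality).** *Under Assumptions 2.1 and 2.2, let $\omega>1/\kappa$. Then $J(\pi_\omega)=1$. Moreover, every trajectory functional $F$ with values in $[0,1]$ satisfies*

$$\mathbb E^{\pi_\omega}[F]\le\big(\rho^{-\omega}\,\mathbb E[F1_E]\big)^{\theta}. \tag{3}$$

The left side concerns deployment, and the right side concerns only successful training trajectories. The proof bounds the likelihood ratio of $\pi_\omega$, path by path, using a martingale driven by luck alone. That martingale has mean at most one under every policy.

*Remark 3.2.* If $F$ indicates an event defined by $N$, the left side of (3) does not depend on the policy. Optimizing over $\omega$ then recovers the two-set form of Gaussian reverse hypercontractivity [2, 18]. Theorem 3.1 is a causal extension of that inequality: one explicit policy controls all trajectory functionals at once.

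### 3.2 Recovering the Correction from Data

The continuous-time form of the DT squared loss is

$$\mathcal L(\pi;\mathcal D)=\sum_{\text{trajectories in }\mathcal D}\ \int_0^T\Big(\tfrac12|\pi_t|^2dt-\pi_t\cdot dA_t\Big).$$

Infinite energy gives infinite loss. LCDT computes

$$\hat\pi^U\in\arg\min_{\pi\in\Pi}\mathcal L(\pi;\mathcal D^U),\qquad\hat\pi^E\in\arg\min_{\pi\in\Pi}\mathcal L(\pi;\mathcal D^E),$$

and returns

$$\hat\pi_\omega=\hat\pi^U+\omega(\hat\pi^E-\hat\pi^U). \tag{4}$$

Ties are broken arbitrarily. The learner needs only the actions, the success labels and the values of the policies in $\Pi$ along the recorded trajectories.

**Theorem 3.3 (Finite-sample guarantee).** *Under Assumptions 2.1–2.3, for every $n\ge1$ and $\omega>1/\kappa$,*

$$\mathbb E_{\mathcal D}\big[1-J(\hat\pi_\omega)\big]\le4\left(\frac{72\,\omega^2\log(e|\Pi|)}{n\rho^{\omega}}\right)^{\theta}. \tag{5}$$

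*Remark 3.4.* The choice $\omega=\sqrt{\log n}$ requires no knowledge of $\kappa$ or $\rho$. For fixed $\kappa$, $\rho$ and $\Pi$, it gives failure probability at most $n^{-\kappa+o(1)}$. Realizability is used only to bound the supervised errors. Inequality (11) in Appendix D.2 applies to arbitrary fits, including misspecified ones.

### 3.3 Discrete-Time Decision Processes

Consider any decision process with horizon $H$ and histories $x_t$. Policies are conditional densities with respect to a common measure on actions, and $J(\pi)$ is the probability of $E$ under $\pi$. Let $h_t=P(E\mid x_t)$ and $h_{H+1}=1_E$. Split each increment into its action and environment parts:

$$u_t=P(E\mid x_t,a_t)-h_t,\qquad w_t=h_{t+1}-P(E\mid x_t,a_t).$$

Define the defect

$$\Delta_\kappa=\mathbb E\sum_t\big(|u_t|^3+|w_t|^3\big)+\mathbb E\max_I\sum_{t\in I}\big(\kappa w_t^2-(1-\kappa)u_t^2\big),$$

where $I$ ranges over time intervals, including the empty one. The first term is small when no single step decides the outcome. The second asks for skill share $\kappa$ only after summing over time.

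We now fit $\hat\pi^U$ and $\hat\pi^E$ by maximum likelihood, and extrapolate their square roots:

$$\hat\pi_\omega(\cdot\mid x)\ \propto\ \Big(\omega\sqrt{\hat\pi^E(\cdot\mid x)}-(\omega-1)\sqrt{\hat\pi^U(\cdot\mid x)}\Big)_+^2. \tag{6}$$

This agrees with geometric extrapolation to first order and is stable under estimation error.

**Theorem 3.5 (Discrete time).** *Suppose that $h_1\ge\rho$ almost surely, $\pi^U,\pi^E\in\Pi$, and $\omega>1/\kappa$. Then (6) satisfies*

$$\mathbb E_{\mathcal D}\big[1-J(\hat\pi_\omega)\big]\le C\left(\frac{\omega^2\log(e|\Pi|)}{n\rho^\omega}\right)^\theta+\psi(\Delta_\kappa).$$

*Here $C$ is an absolute constant. The function $\psi$ depends only on $(\kappa,\rho,\omega)$, and $\psi(x)\to0$ as $x\to0$.*

In mixing MDPs, the skill share has a familiar meaning. Suppose that the MDP and behavior policy are stationary and rewards lie in $[0,1]$. Suppose also that the $t_{\rm mix}$-step state distributions from any two starting states are within total variation $1/2$. Let $\mu$, $V$ and $Q$ be the behavior policy's average reward and relative value functions. Put

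$$\alpha_t=Q(s_t,a_t)-V(s_t),\qquad\delta_t=r_t-\mu+V(s_{t+1})-Q(s_t,a_t).$$

Let $\sigma_a^2$ and $\sigma_e^2$ be their respective stationary second moments, and let $\sigma^2=\sigma_a^2+\sigma_e^2$.

**Proposition 3.6.** *Let $E$ be the event that the return lies in an interval, possibly unbounded. If $\sigma>0$ and $\kappa\le\sigma_a^2/\sigma^2$, then $\Delta_\kappa\to0$ as $H\to\infty$. The convergence is uniform over intervals and over all such MDPs with $t_{\rm mix}$ bounded above and $\sigma$ bounded away from zero.*

Here $\kappa$ can be taken to be the share of the long-run return variance explained by advantages. The state space is unrestricted, and individual transitions may be far from deterministic.

## 4 Optimality

We return to continuous time.

### 4.1 Main Results

Let $n^*(\kappa,\rho,\varepsilon,M)$ be the least sample size at which some learner has expected failure probability at most $\varepsilon$ on every instance satisfying Assumptions 2.1–2.3 with $|\Pi|\le M$. Learners may randomize and may return policies outside $\Pi$. Define

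$$\mathcal C_\kappa(\rho,\varepsilon)=\exp\left\{\frac{\log\frac1\rho+\log\frac1\varepsilon+2\sqrt{(1-\kappa)\log\frac1\rho\log\frac1\varepsilon}}{\kappa}\right\},$$

and write $\tilde x=\min\{1,\,30x\sqrt{\log(1/x)}\}$.

**Theorem 4.1 (Minimax cost of imbalance).** *Let $\kappa\in(0,1)$, $\rho,\varepsilon\in(0,1/10]$ and $M\ge3$. Then*

$$\tfrac13\log M\cdot\mathcal C_\kappa(\tilde\rho,\tilde\varepsilon)\ \le\ n^*\ \le\ \big\lceil72\,\omega_*^2\log(eM)\,\mathcal C_\kappa(\rho,\varepsilon/4)\big\rceil. \tag{7}$$

*LCDT attains the upper bound with*

$$\omega_*=\frac1\kappa\left(1+\sqrt{\frac{(1-\kappa)\log(4/\varepsilon)}{\log(1/\rho)}}\right).$$

*The lower bound holds even if the learner knows the dynamics, the behavior policy and a list of fewer than $M$ reward functions containing the true one. In particular,*

$$\log\frac{n^*}{\log M}=\log\mathcal C_\kappa(\rho,\varepsilon)+O_\kappa\Big(\sqrt{\log\tfrac1{\rho\varepsilon}}\Big). \tag{8}$$

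The formula has a direct interpretation. To fail with probability at most $\varepsilon$, the learner must handle luck as bad as the worst $\varepsilon$ fraction. Only about one trajectory in $\mathcal C_\kappa(\rho,\varepsilon)$ succeeds despite such luck. Lemma D.3 constructs a bad-luck event of this kind in *every* tight instance. A hard family is then obtained by appending a stage whose correct action, on that event, must be learned.

### 4.2 Ablation of the Correction

**Removing the extrapolation.** Plain DT corresponds to $\omega=1$.

**Proposition 4.2.** *Consider any $(\kappa,\rho)$-tight instance.*

*(a) For every $\omega\ge0$, we have $J(\pi_\omega)=\rho^{(1-2\omega\kappa)_+}$.*

*(b) Let $\kappa\ge1/2$, and fix $c>0$ with $c(2\kappa-1)<\kappa$. There is a realizable class of three policies with the following property. As $\rho\to0$ with $n\le\rho^{-c}$, with probability tending to one, some minimizer $\hat\pi^E$ of the DT loss has $J(\hat\pi^E)=o(1)$.*

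For $1/2<\kappa<1$, we have $\kappa/(2\kappa-1)>1/\kappa$. Hence plain DT misses the minimax exponent at every $\kappa\in(0,1)$, as Table 1 shows.

**Table 1:** Worst-case number of trajectories as $\rho\to0$, for fixed $\varepsilon\le1/10$ and class size. For plain DT, the worst case includes the choice among tied minimizers.

| Skill share | Plain DT | LCDT | Best possible |
|---|---|---|---|
| $\kappa<1/2$ | no number suffices | $\rho^{-1/\kappa+o(1)}$ | $\rho^{-1/\kappa+o(1)}$ |
| $\kappa=1/2$ | superpolynomial | $\rho^{-2+o(1)}$ | $\rho^{-2+o(1)}$ |
| $\kappa>1/2$ | at least $\rho^{-\kappa/(2\kappa-1)+o(1)}$ | $\rho^{-1/\kappa+o(1)}$ | $\rho^{-1/\kappa+o(1)}$ |

**Hiding luck from the policy class.** The exponent $1/\kappa$ arises because the correct action may depend on past luck. Suppose instead that noise enters the state exactly as actions do, and that goals and policies depend only on the state path. Then $O(\log|\Pi|/(\kappa^2\rho\varepsilon))$ trajectories suffice (Proposition C.1).

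## 5 Conclusion

We have determined the minimax sample exponent for making a rare success reliable under Brownian noise, assuming return coverage, a positive skill share and policy realizability. At a fixed small failure probability, imbalance costs $\rho^{-1/\kappa+o(1)}$ trajectories. Supervised learning attains this exponent when it extrapolates beyond the successful data.

## A Limitation and Future Work

The results concern reaching a fixed target that the data cover. They do not assert optimal expected return. The continuous-time model allows unbounded mean actions, and Assumption 2.2 excludes periods in which luck affects the outcome while actions have no effect.

The two sides of (7) differ by logarithmic factors, some of which lie inside the arguments of $\mathcal C_\kappa$. They determine the exponent as in (8), but not the sample size up to a constant. The lower bound is proved in continuous time and does not apply to every subclass. We give no rate for $\psi$ in Theorem 3.5, and we report no experiments. A natural next question is the optimal rate when some failure probability is unavoidable.

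## B Related Work

### B.1 Return Conditioning in Stochastic Environments

Brandfonbrener et al. [3] bound the shortfall from the target by $\epsilon_0(1/\rho+2)H^2$, where $\epsilon_0$ is the per-step probability of departing from deterministic dynamics. Their statistical term has order $H^2(\log|\Pi|/n)^{1/4}$, multiplied by assumed coverage ratios. Their examples showing the need for near-determinism turn on a single decisive chance move, which our assumptions exclude. Štrupl et al. [23] also study kernels close to deterministic ones.

ESPER [21] and Dichotomy of Control [24] learn a new conditioning variable that discards luck. LCDT keeps the original event and changes the gain. Russo's action-influence [22] is the discrete analogue of $|\xi|^2$, and the split of returns into skill and luck appears in [20].

### B.2 Guidance and Stochastic Control

The extrapolation formula is due to [11]. It is used for decision making in [1] and interpreted as policy improvement in [9]. The drift in (2) is that of a Doob transform, or Föllmer drift [7]. Guo et al. [10] learn this drift for generative models, where the entire drift can be implemented. When noise and actions enter identically, the gain $1/\kappa$ corresponds to path-integral control [14].

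Power-law amplification by partial conditioning, in the spirit of Proposition 4.2(a), occurs in work on tampering attacks [17]. Our proof of Theorem 3.1 uses the classical method of factoring exponential martingales and applying Hölder's inequality [15, 19]. To our knowledge, the coverage inequality and the minimax exponent are new.

### B.3 Distribution Correction and Imitation

Guarantees under partial coverage commonly require a value class together with a density-ratio class or Bellman completeness [5, 16, 25]. Those results need only state-action coverage, so they apply in settings that ours do not. LCDT needs no value or ratio class. Lemma D.1 is the standard likelihood argument, used for horizon-free imitation in [8]. In that work the demonstrations come from an executable policy, whereas $P(\cdot\mid E)$ generally does not.

## C Additional Proposition for Sections 2 and 4

**Proposition C.1.** *Let $ds_t=f\,dt+G\,dA_t+\Sigma\,dN_t$, where $f$, $G$, $\Sigma$ and $\pi^U$ are bounded Lipschitz functions of $(t,s_t)$. Let $E$ depend only on the state path.*

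*(a) If $\kappa\Sigma\Sigma^\top\preceq(1-\kappa)GG^\top$, then Assumption 2.2 holds.*

*(b) Suppose that this matrix inequality is an equality, Assumptions 2.1 and 2.3 hold, and all policies in $\Pi$ depend only on the state history. Then*

$$\mathbb E_{\mathcal D}[1-J(\hat\pi_{1/\kappa})]\le\frac{288\log(e|\Pi|)}{\kappa^2\rho n}.$$

## D Missing Proofs for Propositions and Theorems

Write $\mathcal E(X)=\exp(X-\langle X\rangle/2)$, and define

$$S_t=\int_0^t|\xi|^2ds,\qquad L_t=\int_0^t|\eta|^2ds,\qquad\tau_k=T\wedge\inf\{t:S_t+L_t\ge k\}.$$

By (2), $h=h_0\mathcal E(\int\xi\cdot dB+\int\eta\cdot dN)$ until it reaches zero, and it can reach zero only when $S+L$ diverges. On $E$, the martingale $h$ stays bounded away from zero, so $S_T+L_T<\infty$. Thus the events $\{\tau_k=T\}$ increase to $E$, up to a null set.

### D.1 Proof of Theorem 3.1

Put

$$v=\frac{\omega\kappa-1}{1-\kappa},\qquad Z=\mathcal E\Big(\omega\int\xi\cdot dB\Big),\qquad Y=\mathcal E\Big(-v\int\eta\cdot dN\Big).$$

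Then $Z=Z^{\pi_\omega}$. Up to time $\tau_k$, the stochastic integrals cancel in the following combination:

$$\begin{aligned}\log Z-\omega\log\frac h{h_0}-\frac\omega v\log Y&=\frac\omega2\big[(1+v)L-(\omega-1)S\big]\\&=\frac{\omega(\omega-1)}{2(1-\kappa)}\big[\kappa L-(1-\kappa)S\big].\end{aligned} \tag{9}$$

The right side is nonpositive by Assumption 2.2. Since $h_0\ge\rho$ and $\omega\theta/v=1-\theta$,

$$Z=Z^\theta Z^{1-\theta}\le(h/\rho)^{\omega\theta}(YZ)^{1-\theta}.$$

The motions $B$ and $N$ are orthogonal, so $YZ$ is a stochastic exponential. Novikov's criterion gives $\mathbb EZ_{\tau_k}=\mathbb E(YZ)_{\tau_k}=1$. By Hölder's inequality and $F^{1/\theta}\le F$,

$$\mathbb E[FZ_{\tau_k}]\le\big(\rho^{-\omega}\mathbb E[Fh_{\tau_k}^\omega]\big)^\theta. \tag{10}$$

First take $F=1\{\tau_k<T\}$. Then

$$\mathbb E[Fh_{\tau_k}^\omega]\le\mathbb E[Fh_{\tau_k}]=P(E,\tau_k<T)\to0.$$

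Hence $\mathbb E[Z_T1\{\tau_k=T\}]\to1$, which proves $J(\pi_\omega)=1$. For general $F$, apply (10) to $F1\{\tau_k=T\}$ and use monotone convergence. This gives (3). ∎

### D.2 Proof of Theorem 3.3

We prove two lemmas in both time models. Define the discrepancy along a trajectory by

$$D(\pi,\pi')=\int_0^T|\pi_t-\pi_t'|^2dt\qquad\text{or}\qquad D(\pi,\pi')=4\sum_t\mathsf H_t^2,$$

where $\mathsf H_t=\|\sqrt{\pi(\cdot\mid x_t)}-\sqrt{\pi'(\cdot\mid x_t)}\|_2$. Put $\bar D=\min\{D,1\}$ and

$$\mathrm{err}=\mathbb E[1_E\bar D(\hat\pi^E,\pi^E)]+\mathbb E[\bar D(\hat\pi^U,\pi^U)].$$

These expectations are over a fresh trajectory.

**Lemma D.1.** *Under realizability, $\mathbb E_{\mathcal D}[\mathrm{err}]\le36\log(e|\Pi|)/n$.*

*Proof.* Fix $\pi\in\Pi$ and write $D=D(\pi,\pi^E)$. Let $\Lambda$ be the loss of $\pi^E$ minus the loss of $\pi$ on one trajectory.

Under $P(\cdot\mid E)$, the variable $e^{\Lambda/2+D/8}$ has mean at most one. In continuous time it is the stochastic exponential with integrand $(\pi-\pi^E)/2$, taken to be zero if $D=\infty$. In discrete time, each factor of $e^{\Lambda/2}$ has conditional mean $1-\mathsf H_t^2/2\le e^{-\mathsf H_t^2/2}$.

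We have $e^{\Lambda/4}\le\frac12(e^{\Lambda/2+D/8}+e^{-D/8})$ and $1-e^{-D/8}\ge\bar D/9$. Therefore

$$\mathbb E\,e^{1_E\Lambda/4}\le1-\mathbb E[1_E\bar D]/18.$$

By Markov's inequality, $\pi$ has empirical loss no greater than that of $\pi^E$ with probability at most $\exp(-n\mathbb E[1_E\bar D]/18)$. Thus the first term of err exceeds $x$ with probability at most $|\Pi|e^{-nx/18}$. Integrating bounds its mean by $18\log(e|\Pi|)/n$. The second term is handled identically, with $E$ replaced by the whole space. ∎

**Lemma D.2.** *Let $\pi$ have trajectory law $Q$; in continuous time, assume $\mathbb EZ_T^\pi=1$. For every $\pi'$,*

$$1-J(\pi')\le3Q(E^c)+C_0\,\mathbb E_Q\bar D(\pi,\pi').$$

*Here $C_0$ is absolute, and $C_0=4$ in continuous time.*

*Proof.* Let $X$ be the likelihood ratio of $\pi'$ to $\pi$, stopped just before the running discrepancy exceeds one. This is a valid stopping rule because $\mathsf H_t$ is known before $a_t$ is drawn. The function $\phi(x)=3-4/(1+x)$ satisfies $\phi(1)=1$ and $\phi(x)\le\min\{x,3\}$. Hence

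$$J(\pi')\ge\mathbb E_Q[X1_{E\cap\{D\le1\}}]\ge\mathbb E_Q\phi(X)-3Q(E^c)-3\mathbb E_Q\bar D.$$

In continuous time, $\frac12x^2|\phi''(x)|\le1$. Itô's formula therefore gives $\mathbb E_Q\phi(X)\ge1-\mathbb E_Q\bar D$.

In discrete time, a step multiplies the ratio by $(1+y)^2$, where $y\ge-1$. The conditional moments satisfy $\mathbb E_Qy=-\mathsf H_t^2/2$ and $\mathbb E_Qy^2\le\mathsf H_t^2$. For an absolute constant $C$,

$$\phi(x(1+y)^2)\ge\phi(x)+2x\phi'(x)y-Cy^2.$$

For $|y|\le1/2$, this follows from Taylor's theorem because $x\phi'$ and $x^2\phi''$ are bounded. Otherwise it follows from the boundedness of $\phi$ and $x\phi'$. Summing over steps gives $\mathbb E_Q\phi(X)\ge1-C'\mathbb E_Q\bar D$. ∎

To prove the theorem, note that (4) implies

$$\bar D(\hat\pi_\omega,\pi_\omega)\le2\omega^2\big[\bar D(\hat\pi^E,\pi^E)+\bar D(\hat\pi^U,\pi^U)\big].$$

Apply Lemma D.2 with $\pi=\pi_\omega$. Then apply Theorem 3.1 with $F=\bar D(\hat\pi_\omega,\pi_\omega)$. For arbitrary fits, this gives

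$$1-J(\hat\pi_\omega)\le4\big(2\omega^2\rho^{-\omega}\,\mathrm{err}\big)^\theta. \tag{11}$$

Jensen's inequality and Lemma D.1 yield (5). ∎

### D.3 Proof of Theorem 3.5

Let $\pi_\omega$ denote (6) computed from the true policies.

**Step 1: stability.** For densities $p$ and $q$, the function $g=(\omega\sqrt p-(\omega-1)\sqrt q)_+$ satisfies $\|g\|_2\ge\langle g,\sqrt p\rangle\ge1$. Normalizing $g$ is therefore projection onto the unit ball. Both this projection and the positive part are 1-Lipschitz. Consequently, the bound on $\bar D(\hat\pi_\omega,\pi_\omega)$ used for (11) remains valid on $E$.

**Step 2: expansion.** Fix $\gamma\in(0,\rho)$. Let $\tau$ be the first time that $h_t<\gamma$, or $H+1$ if there is none. Let $Q$ be the law of playing $\pi_\omega$ before $\tau$ and $\pi^U$ afterwards.

Consider any sequence of processes with $\Delta_\kappa\to0$. In Steps 2–4, constants may depend on $(\gamma,\kappa,\rho,\omega)$. We will show, uniformly over $F$ with values in $[0,1]$, that

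$$\mathbb E_QF\le\big(\rho^{-\omega}\mathbb E[Fh_\tau^\omega]\big)^\theta+o(1). \tag{12}$$

Set $\xi_t=u_t/h_t$ and $\eta_t=w_t/h_t$ before $\tau$, and set both to zero afterwards. They are bounded by $1/\gamma$. Put $S=\sum\xi_t^2$ and $L=\sum\eta_t^2$, so that $\mathbb E(S+L)\le\gamma^{-2}$.

Let $f(x)=(\omega\sqrt{1+x}-\omega+1)_+^2$, take $v$ as in D.1, and define

$$Z=\prod_t\frac{f(\xi_t)}{\mathbb E[f(\xi_t)\mid x_t]},\qquad Y=\prod_t\frac{e^{-v\eta_t}}{\mathbb E[e^{-v\eta_t}\mid x_t,a_t]}.$$

By (1), $Z=dQ/dP$. Also $\mathbb E[YZ]=1$.

All denominators are at least one, and $|f(x)-1-\omega x|\le Cx^2$ on $[-1,1/\gamma]$. Thus the factors of $Z$ have the form $1+\omega\xi_t+e_t$, where $e_t$ is conditionally centered and

$$|e_t|\le C\big(\xi_t^2+\mathbb E[\xi_t^2\mid x_t]\big).$$

Similarly, the factors of $Y$ have the form $1-v\eta_t+e_t'$. The martingale sums $\sum e_t$, $\sum e_t'$ and $\sum\xi_t\eta_t$ have second moments at most $C\Delta_\kappa$. The mean of $\sum(|\xi_t|^3+|\eta_t|^3)$ obeys the same bound. Expanding the logarithms gives

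$$\begin{aligned}\log Z&=\omega\sum\xi_t-\tfrac{\omega^2}2S+o_P(1),\\ \log Y&=-v\sum\eta_t-\tfrac{v^2}2L+o_P(1),\\ \log(h_\tau/h_1)&=\sum(\xi_t+\eta_t)-\tfrac12(S+L)+o_P(1).\end{aligned}$$

**Step 3: the skill share.** Fix $\iota>0$. Start a new time block whenever $h$ has moved by at least $\iota$ from its value at the start of the current block. By orthogonality of martingale increments, the number $K$ of blocks has mean at most $1+\iota^{-2}$. Replacing $h_t^{-2}$ by its value at the start of each block gives

$$\kappa L-(1-\kappa)S\le\frac K{\gamma^2}\max_I\sum_{t\in I}\big(\kappa w_t^2-(1-\kappa)u_t^2\big)+\frac{2\iota}{\gamma^3}\sum_t(u_t^2+w_t^2).$$

The first term is $o_P(1)$, and the second has mean at most $2\iota\gamma^{-3}$. Since $\iota$ is arbitrary, the positive part of the left side is $o_P(1)$.

The calculation (9) now gives events $\mathcal G$ with $P(\mathcal G)\to1$ on which

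$$Z\le(1+o(1))(h_\tau/\rho)^{\omega\theta}(YZ)^{1-\theta}.$$

Hölder's inequality proves (12), provided that $Q(\mathcal G^c)\to0$.

**Step 4: the exceptional event.** The function $f(x)/(1+x)$ is nondecreasing. Thus $\pi_\omega$ is obtained from $\pi^E$ by a weight that is nondecreasing in $u_t$. At every history before $\tau$,

$$\mathbb E_{\pi_\omega}[u_t\mid x_t]\ge\mathbb E_{\pi^E}[u_t\mid x_t]=\mathbb E[u_t^2\mid x_t]/h_t\ge\mathbb E[u_t^2\mid x_t].$$

The increments $w_t$ remain centered under $Q$, and $h\le1$. Hence $\mathbb E_Q\sum_{t<\tau}\mathbb E[u_t^2\mid x_t]\le1$.

The one-step $\chi^2$ divergence of $\pi_\omega$ from $\pi^U$ is at most $C\mathbb E[u_t^2\mid x_t]$. The chain rule therefore gives $D_{\rm KL}(Q\|P)\le C$. It follows that

$$Q(\mathcal G^c)\le\frac{C+\log2}{\log(1/P(\mathcal G^c))}\to0.$$

**Step 5: conclusion.** By (12), $Q(h_\tau<\gamma)\le(\gamma/\rho)^{\omega\theta}+o(1)$. On the complementary event, $E$ holds and $\pi_\omega$ was played throughout. Apply Lemma D.2, and then (12) with $F=1\{h_\tau\ge\gamma\}\bar D(\hat\pi_\omega,\pi_\omega)$. This gives

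$$1-J(\hat\pi_\omega)\le C_0(2\omega^2\rho^{-\omega}\mathrm{err})^\theta+(3+C_0)(\gamma/\rho)^{\omega\theta}+o(1).$$

The last term is uniform over the fits. Since the sequence of processes was arbitrary, it is bounded by a function of $\Delta_\kappa$ that tends to zero for each fixed $\gamma$. Define $\psi$ as the infimum over $\gamma$ of the sum of the last two terms. Lemma D.1 and Jensen's inequality complete the proof. ∎

### D.4 Proof of Proposition 3.6

We first record an averaging estimate. Let $F_t=F(s_t,a_t,r_t,s_{t+1})$ be bounded with stationary mean zero. Let $g_t$ be bounded and $x_t$-measurable, with $|g_{t+1}-g_t|=O(H^{-1/2})$. Then

$$\Big\|\max_{k\le H}\Big|\sum_{t\le k}g_tF_t\Big|\Big\|_2=O(\sqrt H). \tag{13}$$

Indeed, mixing gives a bounded solution $\hat F$ of the Poisson equation. Thus $F_t$ is a bounded martingale difference plus $\hat F(s_t)-\hat F(s_{t+1})$. Doob's inequality bounds the first contribution, and summation by parts bounds the second.

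Let $X_t=\sum_{i<t}(\alpha_i+\delta_i)/(\sigma\sqrt H)$. The return $R$ satisfies

$$\frac{R-H\mu}{\sigma\sqrt H}=X_{H+1}+O(H^{-1/2}).$$

For a bounded smooth function $\chi$ with bounded derivatives, put $U(s,x)=\mathbb E\chi(x+\sqrt{1-s}\,\mathcal Z)$, where $\mathcal Z$ is standard normal. Define

$$g_t=\partial_xU\big(\tfrac{t-1}H,X_t\big),\qquad\tilde u_t=\frac{g_t\alpha_t}{\sigma\sqrt H},\qquad\tilde w_t=\frac{g_t\delta_t}{\sigma\sqrt H}.$$

Taylor's theorem and $\partial_sU+\frac12\partial_{xx}U=0$ give

$$\chi(X_{H+1})-U(0,0)-\sum_t(\tilde u_t+\tilde w_t)=\frac1{2H}\sum_t\partial_{xx}U\big(\tfrac{t-1}H,X_t\big)\Big(\frac{(\alpha_t+\delta_t)^2}{\sigma^2}-1\Big)+O(H^{-1/2}).$$

By (13), the right side tends to zero in $L^2$.

Fix $\iota\in(0,1)$. Taking expectations for smooth bump functions shows that $X_{H+1}$ lies within $2\iota$ of any given point with probability at most $C\iota+o(1)$, where $C$ is absolute. Now let $\chi$ be the indicator of the rescaled return interval, mollified at width $\iota$. Then $\mathbb E(1_E-\chi(X_{H+1}))^2\le C\iota+o(1)$. Orthogonality of the action and environment increments yields

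$$\mathbb E\sum_t\big[(u_t-\tilde u_t)^2+(w_t-\tilde w_t)^2\big]\le C\iota+o(1). \tag{14}$$

The variables $\tilde u_t$ and $\tilde w_t$ are $O(H^{-1/2})$, while $|u_t|,|w_t|\le1$. Hence (14) bounds the cubic term of $\Delta_\kappa$ by $C\iota+o(1)$.

The stationary mean of $\kappa\delta_t^2-(1-\kappa)\alpha_t^2$ is nonpositive. By (13), with weights $g_t^2$, the second term of $\Delta_\kappa$ is $o(1)$ when computed from $\tilde u$ and $\tilde w$. By (14) and Cauchy–Schwarz, restoring $u$ and $w$ changes it by at most $C\sqrt\iota+o(1)$.

Let $H\to\infty$ and then $\iota\to0$. All estimates depend only on $\iota$ and the bounds on $t_{\rm mix}$ and $\sigma$. ∎

### D.5 Proof of Theorem 4.1

**Upper bound.** Put $\ell=\log(1/\rho)$, $\lambda=\log(4/\varepsilon)$ and $\omega=(1+x)/\kappa$ with $x>0$. The right side of (5) is at most $\varepsilon$ when

$$n\ge72\,\omega^2\log(eM)\,e^{\omega\ell+\lambda/\theta}.$$

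The exponent equals

$$\omega\ell+\frac\lambda\theta=\frac1\kappa\Big(\ell+\lambda+x\ell+\frac{(1-\kappa)\lambda}x\Big).$$

Choosing $x=\sqrt{(1-\kappa)\lambda/\ell}$ proves the upper bound.

For the lower bound, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write $\bar\Phi=1-\Phi$ and $r=\sqrt{1-\kappa}$.

**Lemma D.3 (Unavoidable bad luck).** *Let $a,b\ge0$. Every $(\kappa,\bar\Phi(a))$-tight instance has an event $\mathcal B$ with the following properties. Under every policy whose energy relative to $\pi^U$ is bounded, $\mathcal B$ has conditional probability $\bar\Phi(b)$ given $\mathcal F_0$. Moreover,*

$$P(E\cap\mathcal B)\le\exp\Big(-\frac{a^2+2rab+b^2}{2\kappa}\Big).$$

*Proof.* Let $\zeta\le T$ be the time at which $h$ reaches $\{0,1\}$. Before $\zeta$, put $g=\Phi^{-1}(h)$ and $q=\langle g\rangle$. Itô's formula gives $dg=dh/\varphi(g)+\frac12g\,dq$. Therefore

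$$e^{-q_t/2}g_t=-a+X_t,\qquad X_t=\int_0^t\frac{e^{-q/2}}{\varphi(g)}\,dh,\qquad\langle X\rangle_t=1-e^{-q_t}.$$

In particular, $X$ converges at $\zeta$. Since $|g_t|\to\infty$, we must have $q_\zeta=\infty$. On $E$, we have $g_t\to+\infty$, so $X_\zeta\ge a$.

Split $X_\zeta=X^B+X^N$ into its integrals against $B$ and $N$. By tightness, their total quadratic variations are the constants $\kappa$ and $1-\kappa$, and their covariation is zero. The terminal value of a continuous martingale started at zero with deterministic total quadratic variation is Gaussian, conditionally on $\mathcal F_0$, as its exponential martingales show. Applying this to linear combinations shows that $X^B$ and $X^N$ are independent Gaussians under $P$. Under every policy of bounded relative energy, $N$ is still Brownian, so $X^N$ has the same conditional law.

Set $W=-X^N/r$ and $\mathcal B=\{W\ge b\}$. Under $P$, the variables $X_\zeta$ and $W$ are standard normal with correlation $-r$. Let $c_1=(a+rb)/\kappa$ and $c_2=(b+ra)/\kappa$. The variable $c_1X_\zeta+c_2W$ has variance

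$$c_1a+c_2b=(a^2+2rab+b^2)/\kappa,$$

and it is at least this large on $E\cap\mathcal B$. The Gaussian tail bound proves the lemma. ∎

**The hard family.** Choose $a,b\ge0$ with $\bar\Phi(a)=2\rho$ and $\bar\Phi(b)=5\varepsilon$. Start from any $(\kappa,2\rho)$-tight instance, with success event $E_0$. One example is

$$T=1,\qquad\pi^U=0,\qquad E_0=\{\sqrt\kappa A_1+rN_1\ge a\}.$$

Take $\mathcal B$ from Lemma D.3, and let $p$ be the upper bound on $P(E_0\cap\mathcal B)$ given there.

Let $m=\lfloor\log_2(M-1)\rfloor$. Add an independent uniform label $j\in\{1,\dots,m\}$ to the initial state. Extend the horizon to $T+1$, with $\pi^U=0$ during the new stage. Using the first coordinates of $A$ and $N$, put

$$O_t=\sqrt\kappa(A_t-A_T)+r(N_t-N_T).$$

For $z\in\{\pm1\}^m$, let $\varsigma=z_j$ on $\mathcal B$ and $\varsigma=1$ elsewhere. The reward is the terminal indicator of

$$E_z=E_0\cap\{\varsigma O_{T+1}>0\}.$$

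Before $T$, the chance of success is half that of the base instance. Afterwards it is $1_{E_0}\Phi(\varsigma O_t/\sqrt{T+1-t})$. Each new instance is therefore $(\kappa,\rho)$-tight. The common behavior policy and the $2^m$ conditioned policies form a realizable class of size at most $M$.

**Indistinguishability.** Let $\mathcal B_j$ be the intersection of $\mathcal B$ with label $j$. Stop any policy $\pi$ at relative energy $k$, and let $k\to\infty$. Lemma D.3 and Fatou's lemma give

$$\mathbb E[Z^\pi_{T+1}1_{\mathcal B_j}]\le5\varepsilon/m,\qquad\mathbb E[Z^\pi_{T+1}1_{\mathcal B^c}]\le1-5\varepsilon.$$

Define

$$\operatorname{loss}_j(\pi,z_j)=5\varepsilon/m-\mathbb E[Z^\pi_{T+1}1_{E_z\cap\mathcal B_j}].$$

These losses are nonnegative, and their sum is at most the failure probability. The success events for the two values of $z_j$ are disjoint on $\mathcal B_j$. Hence

$$\operatorname{loss}_j(\pi,1)+\operatorname{loss}_j(\pi,-1)\ge5\varepsilon/m.$$

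Draw $z$ uniformly. The law of the recorded paths does not depend on $z$, and a reward depends on $z_j$ only if its path lies in $E_0\cap\mathcal B_j$. If $n\le m/(2p)$, then with probability at least $1/2$ the dataset contains no such path. On that event, $z_j$ remains uniform given the data.

Every learner therefore has average failure probability at least $5\varepsilon/4>\varepsilon$. This proves $n^*>m/(2p)$.

**Simplification.** For $x\ge0$, we have $\varphi(x)/(1+x)\le\bar\Phi(x)\le\frac12e^{-x^2/2}$. Since $\rho,\varepsilon\le1/10$, these inequalities imply $e^{-a^2/2}\le\tilde\rho$ and $e^{-b^2/2}\le\tilde\varepsilon$. Thus

$$1/p=\mathcal C_\kappa(e^{-a^2/2},e^{-b^2/2})\ge\mathcal C_\kappa(\tilde\rho,\tilde\varepsilon).$$

Also $m/2\ge\frac14\log_2M\ge\frac13\log M$. This proves (7).

Finally, for $x\le1/10$, replacing $x$ by $\tilde x$ or $x/4$ changes $\sqrt{\log(1/x)}$ by $O(1)$. The quantity $\log\mathcal C_\kappa$ is a quadratic form in the two square roots, and $\log\omega_*$ is within the error term of (8). This proves (8). ∎

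### D.6 Proof of Proposition 4.2

(a) Work under the law with density $Z^{\pi_\omega}_{\tau_k}$, and use $S+L$ as the clock. By Girsanov's theorem and the Dambis–Dubins–Schwarz theorem, $\log h$ is a Brownian motion with drift $\omega\kappa-1/2$, started at $\log\rho$. It runs until it reaches zero or the clock reaches $k$.

Up to a null set, $\{\tau_k=T\}$ is the event that it reaches zero first. As $k\to\infty$, this probability tends to the Brownian hitting probability $\rho^{(1-2\omega\kappa)_+}$.

(b) Put $\ell=\log(1/\rho)$, and choose $c<c_1<c_2$ with $c_2(2\kappa-1)<\kappa$. Let $Z=Z^{\pi^E}$ and $\tau=T\wedge\inf\{t:Z_t\ge\rho^{-c_1}\}$. Let $\pi'$ follow $\pi^E$ until $\tau$ and $\pi^U$ afterwards. Take $\Pi=\{\pi^U,\pi^E,\pi'\}$.

The maximal inequality gives $P(\tau<T)\le\rho^{c_1}$. With probability $1-o(1)$, the policies $\pi'$ and $\pi^E$ therefore agree on all training trajectories. In that case $\pi'$ or $\pi^U$ minimizes the loss. Since $J(\pi^U)=\rho$, it remains to show that $J(\pi')\to0$.

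By (a), $Q=Z_TP$ is a probability measure, and $J(\pi')=\mathbb E_Qh_\tau$. Under $Q$, in the clock $S+L$, the processes $\log h$ and $\log Z$ have drifts $\kappa-1/2$ and $\kappa/2$. Their fluctuations up to clock time $2c_2\ell/\kappa$ are $O_Q(\sqrt\ell)$. Throughout that period,

$$\log h\le-\big(1-c_2(2\kappa-1)/\kappa\big)\ell+O_Q(\sqrt\ell),$$

while $\log Z$ ends at $c_2\ell+O_Q(\sqrt\ell)$. With probability tending to one, $\tau$ occurs during this period. Hence $h_\tau\to0$ in $Q$-probability, and $J(\pi')\to0$. ∎

### D.7 Proof of Proposition C.1

The state equation has a unique strong solution, which is Markov with respect to $(\mathcal F_t)$. We use the representation theorem for well-posed martingale problems [13, Section III.4]: every martingale in the state filtration is its initial value plus a stochastic integral against the martingale part of the state. Thus, for every bounded state-path functional $F$, the martingale $\mathbb E[F\mid\mathcal F_t]$ is an integral against $G\,dB+\Sigma\,dN$.

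(a) Taking $F=1_E$ gives $\xi=G^\top y$ and $\eta=\Sigma^\top y$ for an adapted vector $y$. The matrix inequality implies $\kappa|\eta|^2\le(1-\kappa)|\xi|^2$.

(b) Put $\omega=1/\kappa$. Proposition 4.2(a), applied conditionally on $s_0$, gives $J(\pi_\omega)=1$. Define

$$K=\int(\omega-1)\xi\cdot dB-\int\eta\cdot dN.$$

This process is orthogonal to the martingale part of the state, since $(\omega-1)GG^\top y=\Sigma\Sigma^\top y$. Hence $Z^{\pi_\omega}=(h/h_0)\mathcal E(K)$ up to $\tau_k$.

Let $F$ be a state-path functional with values in $[0,1]$. By the same orthogonality, $\mathbb E[F1_E\mid\mathcal F_t]\,\mathcal E(K)_t$, stopped at $\tau_k$, is a martingale. Restricting to $\{\tau_k=T\}$ and letting $k\to\infty$ gives

$$\mathbb E^{\pi_\omega}F\le\rho^{-1}\mathbb E[F1_E].$$

The discrepancy $\bar D(\hat\pi_\omega,\pi_\omega)$ is such a functional. Using this inequality in place of (3) in Appendix D.2 proves the claim. ∎
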